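# A Finite-Index Characterization of Weighted Linear Languages and Its Application to Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Even linear languages are characterized by a finite-index relation on pairs of strings. We define a coarser relation on the same pairs and prove that, over any field, it has finite index exactly when the language has a weighted linear grammar. The grammar need not be even or deterministic. Over the two-element field, the class obtained contains every unambiguous linear language. As an application, over a finite field the whole class can be learned in expected polynomial time from membership queries and least counterexamples.

## 1 Introduction.

A Myhill–Nerode theorem describes a class of languages through the quotients of its members. It is useful in grammatical inference because quotients can be observed, whereas the nonterminals of an unknown grammar cannot.

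Amar and Putzolu gave a theorem of this kind for even linear languages [1] and went on to study other fixed ratios between the two sides of a rule [2]. Takada [16] reduced the learning of even linear languages to that of regular languages. Our starting point is the theorem of Sempere and García [14]. For pairs $(u,v)$ with $|u|=|v|$, let $\equiv_L$ relate those that have the same quotient $\{w : uwv\in L\}$. Then $L$ is even linear iff $\equiv_L$ has finite index.

Later works allow the ratio to vary but keep some form of determinism. Shirakawa and Yokomori [15] learn c-deterministic grammars from queries. De la Higuera and Oncina [8] give a canonical form and a learning algorithm for deterministic linear grammars. The closest characterization known to us is Nagy's [13], for the class 2detLIN accepted by deterministic automata with a head at each end of the input. It asks for the existence of a complete, crossing-free family of pairs with finitely many quotients, and this family encodes the movements of the heads. In the weighted setting, Fliess's theorem [6] characterizes rational series by the dimension of their space of quotients. Makarov and Movsin [12] characterize the languages of linear GF(2)-grammars [4] that are contained in $a_1^*\cdots a_k^*$.

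Here we characterize all weighted linear languages over a field (Theorem 3). The relation is a coarsening of $\equiv_L$ and is determined by the language alone, with no family of pairs to be chosen. Over GF(2), where a string belongs to the language when it has an odd number of derivations, the theorem describes the last class in the chain

$$\text{even linear}\subseteq\text{2detLIN}\subsetneq\text{unambiguous linear}\subseteq\text{linear over GF(2)}.$$

We then give a polynomial learning algorithm (Theorem 5). It receives no information about derivations. Its teacher is that of Angluin [3], except that counterexamples are least ones, as in the work of Ibarra and Jiang on regular languages [9].

## 2 Basic concepts and notation.

Throughout, $\Sigma$ is a finite nonempty alphabet, $\lambda$ is the empty string and $K$ is a field. A *weighted language*, or *series*, is a map $f:\Sigma^*\to K$. A language is identified with its characteristic function. Over GF(2) every series is a language, and addition is symmetric difference.

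The *quotient* $(u,v)f$ is the series $w\mapsto f(uwv)$. Thus $(u',v')(u,v)f=(uu',v'v)f$. A *polynomial* is a finite linear combination of strings, and its degree is the greatest length occurring in it. We define $(p,q)f$ for polynomials $p,q$ by bilinearity. For a space $W$ of series, and for the series $f$ under discussion, put

$$W_{i,j}=\operatorname{span}\{(u,v)g : g\in W,\ |u|\le i,\ |v|\le j\},\qquad F_{i,j}=(Kf)_{i,j}.$$

A *weighted linear grammar* has finitely many rules $A\to xBy$, with $xy\ne\lambda$, and $A\to x$. Each rule has a weight in $K$. The series $[A]$ assigns to $w$ the sum, over the derivations of $w$ from $A$, of the products of the weights used. A series is *linear* if it is $[A]$ for a nonterminal of such a grammar. An unambiguous linear grammar, with chain rules removed and all weights equal to 1, generates its usual language over every field.

A grammar is *standard* if every nonterminal is of one of two kinds:

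- *left*, with rules of the forms $A\to aB$ and $A\to\lambda$ only;
- *right*, with rules of the forms $A\to Ba$ and $A\to\lambda$ only.

Here $a\in\Sigma$. In a standard grammar we allow a linear combination $\alpha$ of nonterminals as start symbol. The *size* is the number of nonterminals, taken to be at least 1. Every weighted linear grammar can be made standard, with size linear in the total length of its rules: give each rule its own nonterminals, which emit its letters one at a time. Conversely, a standard grammar clearly generates a linear series.

A deterministic two-head automaton in the sense of [13] is an unambiguous standard grammar whose nonterminals are its states.

## 3 A characterization of the Weighted Linear Languages.

In a deterministic grammar, each reachable nonterminal generates a quotient of the language. This fails in general, since a quotient mixes derivations that have advanced by different amounts at the two ends. Our first task is to show that linear combinations of quotients can still serve as nonterminals. We begin with a two-sided version of the stable spaces used for rational series [5].

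**Definition 1.** For a finite-dimensional space $W$ of series, let

$$W^l=\{g\in W : (a,\lambda)g\in W\text{ for all }a\in\Sigma\},\qquad W^r=\{g\in W : (\lambda,a)g\in W\text{ for all }a\in\Sigma\}.$$

We call $W$ *split* if $W=W^l+W^r$.

**Theorem 1** *A series has a standard grammar of size at most $n$ iff it belongs to a split space of dimension at most $n$.*

*Proof*

The series $[A]$ of a standard grammar span a split space. Conversely, a split space has a basis contained in $W^l\cup W^r$. Take this basis as the set of nonterminals, and give $g\to\lambda$ the weight $g(\lambda)$. If $g\in W^l$, give $g\to ag'$ the coefficient of $g'$ in $(a,\lambda)g$. Otherwise give $g\to g'a$ the coefficient of $g'$ in $(\lambda,a)g$. Induction on $|w|$ shows that $[g](w)=g(w)$. ∎

Next we represent left quotients formally, so as to keep track of the nonterminals from which they come.

**Definition 2.** Fix a standard grammar of size $n$ for $f$, with start symbol $\alpha$. Let $Z$ be the vector space whose basis consists of the left nonterminals and the symbols $\langle u,A\rangle$, for $u\in\Sigma^*$ and $A$ a right nonterminal. Identify $\langle\lambda,A\rangle$ with $A$, and let $V\subseteq Z$ be the span of all nonterminals. Extend $[\cdot]$ linearly by $[\langle u,A\rangle]=(u,\lambda)[A]$. Define linear maps $\partial_a,\pi,r_b$ on $Z$ as follows, where wt denotes the weight of a rule.

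- For $A$ left: $\partial_aA=\sum_B \mathrm{wt}(A\to aB)B$, $\ \pi A=A$ and $r_bA=0$.
- For $A$ right: $\partial_a\langle u,A\rangle=\langle ua,A\rangle$, $\ \pi A=0$ and $r_bA=\sum_B\mathrm{wt}(A\to Bb)B$.
- For $z=\langle u,A\rangle$, by induction on $|u|$:

$$\pi\partial_az=\pi\partial_a\pi z,\qquad r_b\partial_az=\partial_ar_bz+r_b\partial_a\pi z.\tag{1}$$

The values of $\pi$ are combinations of left nonterminals, so $\partial_a\pi z\in V$ and the induction is well founded. Equations (1) also hold for left nonterminals, and hence on all of $Z$.

We have $[\partial_az]=(a,\lambda)[z]$ and

$$(\lambda,b)[z]=[r_bz]+(\lambda,b)[\pi z].$$

The second identity is immediate on $V$. If it holds for $z$, then

$$(\lambda,b)[\partial_az]=[\partial_ar_bz]+(\lambda,b)[\partial_a\pi z]=[\partial_ar_bz+r_b\partial_a\pi z]+(\lambda,b)[\pi\partial_a\pi z],$$

so by (1) it holds for $\partial_az$. The space $Z_0=\ker\pi$ has codimension at most $n$, and we obtain

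$$\partial_az\in Z_0,\qquad r_b\partial_az=\partial_ar_bz,\qquad [r_bz]=(\lambda,b)[z]\qquad\text{for }z\in Z_0.\tag{2}$$

Call a subspace of $Z$ *invariant* if every $r_b$ maps it into itself. A *linear form* is a linear combination of letters. Define $\partial_e$ for a linear form $e$ by linearity. For products $p$ of linear forms, and in particular for strings, put

$$\partial_\lambda=\mathrm{id},\quad\partial_{pe}=\partial_e\partial_p,\qquad Z_\lambda=V,\quad Z_{pe}=V+\partial_eZ_p.$$

By (1) and induction,

$$Z_p\text{ is invariant},\qquad\partial_p\alpha\in Z_p,\qquad\dim Z_p\le n(j+1)\text{ if }p\text{ has }j\text{ factors}.\tag{3}$$

The closure operation in the next proof is of the same kind as Wong's subspace sequences for matrix pencils [17].

**Theorem 2** *Let $f$ have a standard grammar of size $n$, and put $k=n(n+2)^2$. There is a split space $W$ with $f\in W\subseteq F_{k,k}$ and $\dim W\le|\Sigma|k$.*

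*Proof*

Call a subspace $X\subseteq Z$ *saturated* if $r_b(X\cap Z_0)\subseteq X$ for every $b$. Invariant spaces are saturated. For a finite set $U$ of strings, let $X(U)$ be the least saturated space containing $\partial_u\alpha$ for all $u\in U$.

Start with $U=\{\lambda\}$. While there are $u\in U$ and $a\in\Sigma$ with $\pi X(U\cup\{ua\})\ne\pi X(U)$, add $ua$ to $U$. Each addition increases $\dim\pi X(U)$. The process therefore stops with a prefix-closed set $U$ of at most $n+1$ strings, each of length at most $n$.

For $u\in U$ and $a\in\Sigma$, write $X_{u,a}=X(U\cup\{ua\})$, and let $X$ be the sum of these spaces. The stopping condition gives

$$X_{u,a}=X(U)+(X_{u,a}\cap Z_0).$$

Thus every $z\in X$ has the form $z'+\sum z_{u,a}$, with $z'\in X(U)$ and $z_{u,a}\in X_{u,a}\cap Z_0$. If $z\in Z_0$, then $z'\in Z_0$ as well, and so $r_bz\in X$. Hence $X$ is saturated, and $X=X(U)+(X\cap Z_0)$.

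By (2), the space $\{z:\partial_az\in X\}$ is saturated. It contains $\partial_u\alpha$ for all $u\in U$, so $\partial_aX(U)\subseteq X$. Put $W=[X]$. Then $[X(U)]\subseteq W^l$, and $[X\cap Z_0]\subseteq W^r$ by (2). So $W$ is split, and it contains $[\alpha]=f$.

Since $X\subseteq\sum_{u,a}Z_{ua}$, (3) gives $\dim W\le|\Sigma|k$. It also gives $\dim X_{u,a}\le k$. Therefore $X_{u,a}$ is obtained from its generators in at most $k$ rounds, each applying the maps $r_b$ to vectors of $Z_0$ already obtained. By (2), $[X_{u,a}]\subseteq F_{n+1,k}\subseteq F_{k,k}$. ∎

We now define the relation. It makes no reference to a grammar.

**Definition 3.** Let $f$ be any series. A *pair of length $m$* is a pair $(u,v)$ with $|u|=|v|=m$. It is *reducible* if $m\ge1$ and

$$(u,v)f\in F_{m-1,m}+F_{m,m-1}.$$

A series is *essential* if it equals $(u,v)f$ for some irreducible pair. Two pairs, of possibly different lengths, are related by $\approx_f$ iff

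- their quotients are equal, or
- neither of their quotients is essential.

For a language $L$, the first clause alone defines $\equiv_L$. Over GF(2), a pair is reducible when its quotient is a symmetric difference of quotients by contexts that are no longer on either side and shorter on at least one.

**Theorem 3** *A series $f$ over a field is linear iff $\approx_f$ has finite index. This holds iff, for some $m\ge1$,*

$$F_{m,m}=F_{m-1,m}+F_{m,m-1}.\tag{4}$$

*In particular, a language $L$ has a linear GF(2)-grammar iff $\approx_L$, taken over GF(2), has finite index.*

*Proof*

Equation (4) says that all pairs of length $m$ are reducible. If $(u,v)$ is reducible, so is $(ua,bv)$. Hence (4) leaves only finitely many irreducible pairs, and the index is finite. If (4) fails for every $m$, there are irreducible pairs of every length. Irreducible pairs of different lengths have different quotients, so the index is infinite. It remains to show that $f$ is linear iff (4) holds for some $m$.

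- **Necessity.**

  We may assume $f\ne0$. Take $W$ and $k$ from Theorem 2, and the grammar that Theorem 1 builds on a basis of $W$. Let $g$ be the column of basis series. Let $\mu(a)$ and $\nu(b)$ be the matrices of weights of the rules $A\to aB$ and $A\to Bb$, respectively. The first step of a derivation gives

  $$(au,vb)g=\mu(a)\,(u,vb)g+\nu(b)\,(au,v)g.\tag{5}$$

  Extend $\mu$ and $\nu$ to strings by $\mu(\lambda)=\nu(\lambda)=I$, $\mu(au)=\mu(a)\mu(u)$ and $\nu(vb)=\nu(b)\nu(v)$. Extend them linearly to polynomials. Their kernels are two-sided ideals.

  Fix $i,j\ge1$, take $|u|\le i$ and $|v|\le j$, and compute componentwise modulo $W_{i-1,j-1}$. If $|u|<i$, repeated use of (5) gives $(u,v)g\equiv\mu(u)(\lambda,v)g$, both sides being zero when $v=\lambda$. Likewise, if $|v|<j$, then $(u,v)g\equiv\nu(v)(u,\lambda)g$. Substituting these two congruences in (5), we get

  $$(u,v)g\equiv\mu(u)\,(\lambda,v)g+\nu(v)\,(u,\lambda)g$$

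  for all nonempty $u,v$ within the bounds. This is also true if $u$ or $v$ is empty, since $g\equiv0$. By bilinearity,

  $$\mu(p)=\nu(q)=0,\quad\deg p\le i,\quad\deg q\le j\quad\Longrightarrow\quad(p,q)W\subseteq W_{i-1,j-1}.\tag{6}$$

  Let $d=(\dim W)^2$. The spaces $\operatorname{span}\{\mu(x):|x|\le i\}$ increase strictly until they become constant, and their dimensions lie between 1 and $d$. So for every string $x$ of length $d$, the kernel of $\mu$ contains a polynomial equal to $x$ plus shorter terms. The same holds for $\nu$.

  Put $t=k+1$ and $m=td$. Write a pair of length $m$ as $u=u_1\cdots u_t$ and $v=v_t\cdots v_1$, with blocks of length $d$. Choose $p_s\in\ker\mu$ and $q_s\in\ker\nu$ equal to $u_s$ and $v_s$, respectively, plus shorter terms. Applying (6) to $xp_s$ and $q_sy$, for strings $x,y$ of length at most $e$, gives

  $$(p_s,q_s)W_{e,e}\subseteq W_{e+d-1,\,e+d-1}.$$

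  Each block thus saves one letter on each side. As $f\in W\subseteq F_{k,k}$,

  $$(p_1\cdots p_t,\ q_t\cdots q_1)f\in W_{m-t,m-t}\subseteq F_{m-1,m-1}.$$

  The left-hand side is $(u,v)f$ plus an element of $F_{m-1,m}+F_{m,m-1}$. Hence $(u,v)$ is reducible.

- **Sufficiency.**

  Assume (4) and put $W=F_{m,m}$. Then $F_{m-1,m}\subseteq W^l$ and $F_{m,m-1}\subseteq W^r$. So $W$ is a split space containing $f$, and Theorem 1 applies. ∎

The following language lies outside the characterizations of [13] and [14].

**Example**

Let $L=\{a^nb^n:n\ge1\}\cup\{a^nb^{2n}:n\ge1\}$. For large $s$, the quotient $(a^i,b^j)L$ contains $a^sb^t$ exactly when $t=s+i-j$ or $t=2s+2i-j$. These quotients are therefore pairwise distinct, and $\equiv_L$ has infinite index. A deterministic two-head automaton for $L$ would pass through $n$ different states in its first $n$ steps on $a^nb^n$, so $L\notin$ 2detLIN.

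Over GF(2) we have $L=L_1+L_2$, where $L_c=\{a^nb^{cn}:n\ge0\}$. The commuting operators $(a,b)$ and $(a,b^2)$ fix $L_1$ and $L_2$, respectively. Hence $((a,b)+\mathrm{id})((a,b^2)+\mathrm{id})L=0$. Applying $(a,\lambda)$ gives

$$(a^3,b^3)L=(a^2,b^2)L+(a^2,b)L+(a,\lambda)L.$$

The only other pair of length 3 with a nonempty quotient is $(aab,bbb)$, and its quotient is $\{\lambda\}=(ab,b)L$. Thus (4) holds with $m=3$.

Theorem 3 does not cover every ambiguous linear language under the ordinary semantics. For instance, $\{a^ib^jc^l:i=j\text{ or }j=l\}$ has no GF(2)-grammar [11].

Call the least $m$ satisfying (4) the *order* of $f$. The corresponding split space $F_{m,m}$ depends only on $f$. We do not claim that it gives a minimal grammar, as the construction of [14] does among deterministic even linear grammars. The following polynomial bounds hold, however.

**Theorem 4** *Let $f$ have a standard grammar of size $n$, and put $k=n(n+2)^2$.*

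1. *The order of $f$ is at most $|\Sigma|^2k^2(k+1)$.*
2. *There is a standard grammar for $f$ of size at most $|\Sigma|k$ in which every nonterminal generates a linear combination of quotients of $f$.*
3. *If $f$ vanishes on all strings of length at most $2k$, then $f=0$.*

*Proof*

The first bound comes from the value of $m$ in the proof of Theorem 3. For the second, apply Theorem 1 to the space $W$ of Theorem 2. Under the third hypothesis, every series of $F_{k,k}$ vanishes at $\lambda$. All terminating rules of the grammar just obtained then have weight zero. ∎

## 4 Application to the learning problem.

Order strings by length, and strings of equal length lexicographically. A *membership query* returns the value of the target $f$ on a string. An *equivalence query* submits a standard grammar. The teacher either accepts it or returns the least string on which it differs from $f$.

**Theorem 5** *For every finite field $K$ there is a randomized algorithm that learns every linear series exactly from these queries. Its expected running time is polynomial in $|\Sigma|$ and the least size of a standard grammar for the target, which it need not know. In particular, all unambiguous linear languages are learnable in this way, with linear GF(2)-grammars as hypotheses.*

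The combinations in Theorem 2 may involve exponentially many quotients, so we cannot evaluate them by membership queries. We shall form such combinations only from parts of $f$ that have already been learned. We first need some tools.

The algorithm computes in a finite extension $K'$ of $K$, and the lemmas below are stated over $K'$. Random elements of $K'$ are independent and uniform. *With high probability* means with failure probability at most $R/|K'|$, where $R$ is a fixed polynomial in the size parameters. We use the Schwartz–Zippel bound: a nonzero commutative polynomial of degree $e$ vanishes at a random point with probability at most $e/|K'|$. All polynomial bounds may involve $|\Sigma|$.

A polynomial is *explicit* if it is given as an entry of a product of matrices of linear forms. Strings and products of linear forms are explicit.

**Lemma 1** *From standard grammars one can compute, in polynomial time, standard grammars for linear combinations, for concatenations with a string, for restrictions to one length $\ell$ (given in unary), and for quotients by explicit polynomials. Restriction multiplies the size by at most $\ell+1$, and the quotient $(u,\lambda)$ by at most $|u|+1$.*

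*Proof*

The first two operations are immediate. The restrictions of the series $[A]$ to the lengths $0,\dots,\ell$ span a split space.

For a product $P_1\cdots P_j$, take the span of all $[A]$ and all $(p,\lambda)[B]$, where $B$ is a right nonterminal and $p$ is an entry of some $P_i\cdots P_j$. Expanding the first factor shows, by descending induction on $i$, that this span also contains $(p,\lambda)[B]$ for left $B$. It is therefore split, and the same expansions give the weights. Right quotients are symmetric. ∎

Return to the space $Z$ of a standard grammar of size $n$ for $f$. The letters $M,X,Y$ will denote finite-dimensional subspaces of $Z$.

**Definition 4.** Put

$$X^\circ=\{z\in X\cap Z_0:r_bz\in X\text{ for all }b\},\qquad\delta(X)=\dim X/X^\circ,\qquad\rho(M)=\min_{X\supseteq M}\delta(X).$$

A space $X\supseteq M$ is *optimal* for $M$ if $\delta(X)=\rho(M)$.

Every $M$ lies in a finite sum of spaces $Z_u$, and an invariant $Y$ has $Y^\circ=Y\cap Z_0$. Hence $\rho(M)\le n$.

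We use the familiar submodularity argument for minimum cuts. For $\varphi=\mathrm{id}$ or $\varphi=\partial_a$,

$$\delta(X\cap\varphi^{-1}X')+\delta(\varphi X+X')\le\delta(X)+\delta(X').\tag{7}$$

Indeed, the map $(z,z')\mapsto\varphi z-z'$ on $X\times X'$ has image $\varphi X+X'$ and kernel isomorphic to $X\cap\varphi^{-1}X'$. By (2), its restriction to $X^\circ\times X'^\circ$ has image inside $(\varphi X+X')^\circ$ and kernel inside $(X\cap\varphi^{-1}X')^\circ$. Counting dimensions gives (7).

By (7), the optimal spaces for $M$ are closed under intersection, so there is a least one, $\overline M$. Also,

$$\rho(M\cap M')+\rho(M+M')\le\rho(M)+\rho(M').\tag{8}$$

Call $X$ an *extension* of $\overline M$ if $X=\overline M+X^\circ$. An extension is optimal for $M$, because $\overline M/\overline M^\circ$ maps onto $X/X^\circ$. Sums of extensions are extensions. Thus the union $C(M)$ of all extensions is a subspace of $Z$ containing $M$, and each of its finite-dimensional subspaces lies in one extension.

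**Lemma 2**

- (a) *If $X$ is optimal for some space and $\varphi M\subseteq X$, with $\varphi$ as in (7), then $\varphi\overline M\subseteq X$.*
- (b) *If $Y$ is invariant, then $(X\cap Y)^\circ=X^\circ\cap Y$. If also $M\subseteq Y$, then $\overline M\subseteq Y$.*
- (c) *If $M'\subseteq C(M)$, then $C(M')\subseteq C(M)$.*
- (d) *If $\alpha\in M$ and $M'=M+\sum_a\partial_aM\subseteq C(M)$, then $[\overline{M'}]$ is a split space containing $f$.*

*Proof*

(a) Optimality gives $\delta(\varphi\overline M+X)\ge\delta(X)$. By (7), $\overline M\cap\varphi^{-1}X$ is then optimal for $M$, so it equals $\overline M$.

(b) The identity follows from the definition. It shows that $\delta(\overline M\cap Y)\le\delta(\overline M)$, whence the inclusion.

(c) Take an extension $X$ of $\overline M$ containing $M'$. By (a), $\overline{M'}\subseteq X$. So if $X'$ extends $\overline{M'}$, then $X+X'$ extends $\overline M$.

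(d) With $X$ as in (c), part (a) gives $\overline M\subseteq\overline{M'}\subseteq X$. Since $\rho(M)\le\rho(M')\le\delta(X)=\rho(M)$, the three spaces in

$$\overline M/\overline M^\circ\longrightarrow\overline{M'}/\overline{M'}^\circ\longrightarrow X/X^\circ$$

have equal dimension. The composite is onto, so the first map is bijective. Hence $\overline{M'}=\overline M+\overline{M'}^\circ$. By (a), $\partial_a\overline M\subseteq\overline{M'}$. Together with (2), this shows that $[\overline{M'}]$ is split. ∎

The next lemma will bound how often the learner meets a quotient that it cannot express through earlier ones.

**Lemma 3** *Let $z_1,\dots,z_t\in Z$ and $M_i=\operatorname{span}(z_1,\dots,z_i)$. Call $z_i$* new *if $z_i\notin C(M_{i-1})$. Let $Y$ be an invariant space containing every $z_i$ with $\rho(M_i)>\rho(M_{i-1})$; there are at most $n$ such indices. Then at most $\dim Y$ terms of the sequence are new.*

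*Proof*

Let $M_i'$ be spanned by those $z_j$, $j\le i$, at which $\rho$ increases. We claim that $\rho(M_i')=\rho(M_i)$. Only indices of increase need checking. At such an index, (8) and induction give

$$\rho(M_i')+\rho(M_{i-1})\ge\rho(M_i)+\rho(M_{i-1}')=\rho(M_i)+\rho(M_{i-1}),$$

which proves the claim.

As $M_i'\subseteq\overline{M_i}\cap Y$, we get $\delta(\overline{M_i}\cap Y)\ge\delta(\overline{M_i})$. By Lemma 2(b), this forces

$$\overline{M_i}=(\overline{M_i}\cap Y)+\overline{M_i}^\circ.$$

The spaces $\overline{M_i}$ increase with $i$, by Lemma 2(a). If $\overline{M_i}\cap Y=\overline{M_{i-1}}\cap Y$, then $\overline{M_i}$ extends $\overline{M_{i-1}}$ and $z_i$ is not new. So every new term increases $\dim(\overline{M_i}\cap Y)$. ∎

The learner does not know $Z$, but it can obtain a space containing $[\overline M]$ by taking random quotients. For this we use the following result of Ivanyos, Qiao and Subrahmanyam [10, Theorem 1.5], which builds on [7]. The rectangular form stated here follows by padding with zeros.

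> Let $\theta_0,\dots,\theta_h$ be linear maps between two spaces of dimension at most $D$, over a field whose size exceeds a fixed polynomial in $D$. Let $c$ be the maximum of $\dim S-\dim\sum_i\theta_iS$ over subspaces $S$ of the domain. Then, for some $1\le s\le D+1$, there are $s\times s$ matrices $T_i$ such that $\sum_iT_i\otimes\theta_i$ has a kernel of dimension $sc$.

**Lemma 4** *Given $D\ge1$, one can draw a list $Q$ of explicit polynomials, in time polynomial in $D$, with the following property. For each fixed $M$ inside an invariant space of dimension at most $D$, with high probability*

$$[\overline M]\subseteq\sum_{q\in Q}(\lambda,q)[M].$$

*Proof*

Perform $D$ rounds. In each round, for every $s\le D+1$, draw random $s\times s$ matrices $T_b$ and form $P=\sum_b bT_b$. Put in $Q$ every entry $q$ of $P^j$, for $0\le j\le Ds$, and all the products $bq$.

Let $Y\supseteq M$ be the invariant space, and $Y_0=Y\cap Z_0$. For a subspace $S\subseteq Y_0$, put

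$$X_S=M+S+\sum_br_bS,\qquad\gamma(S)=\dim S-\dim(X_S/M).$$

Since $S\subseteq X_S^\circ$, we have $\delta(X_S)\le\dim M-\gamma(S)$. On the other hand, $\overline M^\circ\subseteq Y_0$ and $\gamma(\overline M^\circ)\ge\dim M-\rho(M)$. So the maximum of $\gamma$ is $c=\dim M-\rho(M)$, and $\gamma(S)=c$ implies $\overline M\subseteq X_S$.

Let $S_i$ consist of the $z\in Y_0$ with $[z]\in\sum_q(\lambda,q)[M]$, where $q$ ranges over the entries of the powers drawn in the first $i$ rounds. If some $S_i$ contains a subspace $S$ with $\gamma(S)=c$, the conclusion follows from (2) and $\overline M\subseteq X_S$. We show that if $S_i$ contains no such subspace, then $S_{i+1}\ne S_i$ with high probability. As $\dim Y_0\le D$, this suffices.

Apply the quoted result to the maps $S_i\to Y/M$ induced by the inclusion and by the $r_b$. It provides $s$ and matrices for which the kernel has dimension at most $s(c-1)$. Over the algebraic closure, the matrix attached to the inclusion can be taken invertible, since a lower bound on rank is an open condition. It can then be taken to be the identity.

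Now take the matrices of size $s$ drawn in round $i+1$, and consider, over $K'(t)$, the map

$$\Theta:Y_0^s\to(Y/M)^s,\qquad\Theta x=x-t\sum_bT_b\,r_bx.$$

Applying the Schwartz–Zippel bound to a minor at $t=1$, we see that with high probability the kernel of $\Theta$ on $S_i^s$ has dimension at most $s(c-1)$. Its kernel on $(\overline M^\circ)^s$ has dimension at least $sc$. So the full kernel is not contained in the span of $S_i^s$.

By Cramer's rule, the full kernel has a basis of vectors $\sum_jx_jt^j$ of degree at most $Ds$, with $x_j\in Y_0^s$. For one of these vectors, some component of some $x_j$ lies outside $S_i$. With $x_{-1}=0$, the equation $\Theta x=0$ and (2) give

$$[x_j]-\sum_bT_b\,(\lambda,b)[x_{j-1}]\in[M]^s.$$

Unrolling this recurrence shows that all components of all $x_j$ lie in $S_{i+1}$. ∎

We can now keep intermediate grammars small, and recover the whole target from its values on short strings.

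**Lemma 5** *There are a polynomial $\Lambda$ and a randomized polynomial-time algorithm with the following property. Suppose $f$ has a standard grammar of size at most $n$. Given $n$ in unary and a standard grammar that agrees with $f$ up to length $\Lambda(n)$, the algorithm returns, with high probability, a standard grammar for $f$. The output size is bounded by a polynomial in $n$ and $|\Sigma|$ alone.*

*Proof*

Let $H_j=\operatorname{span}\{\partial_u\alpha:|u|\le j\}$ and $J=n^2(n+1)$. We first show that $H_{j+1}\subseteq C(H_j)$ for some $j\le J$.

Suppose $\rho(H_{i+1})=\rho(H_i)$, and let $X$ be optimal for $H_{i+1}$. The space $\overline{H_{i+1}}\cap\partial_a^{-1}X$ contains $H_i$. By (7), $X+\partial_a\overline{H_{i+1}}$ is therefore again optimal for $H_{i+1}$. Doing this for each letter in turn gives $\rho(H_{i+2})=\rho(H_{i+1})$. Hence $\rho(H_i)$ is constant for $i\ge n$.

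List the vectors $\partial_u\alpha$, $|u|\le J+1$, in order of length. By (3) and Lemma 3, at most $J$ of them are new. So for some $j\le J$, no string of length $j+1$ gives a new vector. Lemma 2(c) yields $H_{j+1}\subseteq C(H_j)$.

For each $e=0,\dots,J$ in turn, the algorithm draws $n^2(J+1)+1$ products $p$ of $e$ random linear forms. Consider the sequence of vectors $\partial_p\alpha$, and let $M$ be the span of the terms drawn so far. If $\partial_u\alpha\notin C(M)$ for some $u$ of the current length $e$, the next term is new with high probability. By (3) and Lemma 3, at most $n^2(J+1)$ terms are new. Hence, with high probability, when length $j$ is finished we have $\alpha\in M\subseteq H_j\subseteq C(M)$. Then

$$\partial_aM\subseteq H_{j+1}\subseteq C(H_j)\subseteq C(M),$$

and Lemma 2(d) applies.

By (3), all the vectors $\partial_p\alpha$ and $\partial_{pa}\alpha$ lie in an invariant space whose dimension has a known polynomial bound. Draw $Q$ by Lemma 4 for this bound. With high probability, the span $E$ of the series $(p,q)f$ and $(pa,q)f$, for all drawn $p$, all $a\in\Sigma$ and all $q\in Q$, contains a split space that contains $f$. The algorithm does not need to know $j$.

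List these generators of $E$, which include $f$, together with their left and right quotients by one letter. Say the list has $h$ members. We determine all linear relations among them. By Lemma 1, every combination of them has a standard grammar of polynomial size. By Theorem 4(3), such a combination is zero iff it vanishes up to a known polynomial length.

For each length up to that bound, evaluate the listed series on $h$ random products of linear forms, extending series linearly to polynomials. While a combination that is nonzero at this length survives the tests, the next test lowers the dimension of the surviving space with high probability. So exactly the true relations survive. The evaluations involve only strings up to a polynomial length $\Lambda(n)$, and Lemma 1 computes them from the given grammar.

Using these relations, replace $E$ by $E^l+E^r$ until it no longer changes. No split subspace is lost, so the final space is split and contains $f$. Theorem 1 gives the grammar. ∎

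The last tool is a variant of Angluin's observation table [3] that works modulo series already known.

**Lemma 6** *Suppose we are given an integer $D$ and standard grammars whose series span a space $E$. Suppose a teacher answers membership queries for a series $g$, and either accepts a conjecture or returns a string on which it differs from $g$. There is an algorithm that obtains an accepted conjecture or gives up, in time polynomial in $D$, the total size of the grammars and the length of the longest counterexample. It does not give up if $g$ lies in a space $G$ of dimension at most $D$ with $(\lambda,b)G\subseteq G+(\lambda,b)E$ for all $b$.*

*Proof*

Keep a set $T$ of strings, initially $\{\lambda\}$, and a set of tests, initially empty. Let $E_T$ be the sum of the spaces $(\lambda,y)E$ over all prefixes $y$ of strings in $T\cup\Sigma T$. For each $v\in T$ and $b\in\Sigma$, look for an equation

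$$(\lambda,bv)g=\sum_{v'\in T}\beta_{v'}(\lambda,v')g+e,\qquad e\in E_T,\tag{9}$$

that holds on all tests. If there is none for some $v$ and $b$, add $bv$ to $T$ and repeat. Give up if $|T|>D+1$.

When all the equations have been found, define series $g_v$ by

$$g_v(\lambda)=g(v),\qquad g_v(wb)=\sum_{v'}\beta_{v'}g_{v'}(w)+e(w),$$

using the equation found for $v$ and $b$. Together with grammars for the series $e$, this is a standard grammar with one right nonterminal for each $g_v$. Conjecture $g_\lambda$.

If $x$ is a counterexample, some equation (9) fails at a prefix of $x$, since otherwise induction would give $g_\lambda(x)=g(x)$. Add all prefixes of $x$ to the tests. This increases the rank of the table of test values of the series $(\lambda,v)g$, $v\in T\cup\Sigma T$, and of the generators of $E_T$. So only polynomially many counterexamples occur for each $T$.

Finally, suppose that $G$ exists. By induction on $|v|$, we can write $(\lambda,v)g=x_v+e_v$, where $x_v\in G$ and $e_v$ lies in the sum of the $(\lambda,y)E$ over prefixes $y$ of $v$. If $x_{bv}$ is a combination of the $x_{v'}$, $v'\in T$, then an equation (9) holds identically. So each addition to $T$ enlarges the span of these vectors, and there are at most $D$ additions. ∎

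*Proof of Theorem 5*

Suppose first that a bound $n$ on the size is known. For $\ell=0,\dots,\Lambda(n)$ in turn, we learn the restriction $f_\ell$ of $f$ to length $\ell$. Lemma 5, applied to their sum, then gives a grammar for $f$.

Fix $\ell$, and put $n'=n(\ell+1)$ and $D=n'(\ell+1)$. By Lemma 1, $f_\ell$ has a standard grammar of size at most $n'$. Each series $c_u=(u,\lambda)f_\ell$ with $|u|\le\ell$ has one of size at most $D$. We keep a list $U$, initially empty, of strings $u$ for which $c_u$ has been learned. We call Visit($\lambda$), where Visit($u$) is the following procedure.

1. If $|u|=\ell$, obtain $c_u$ with one membership query and go to step 4.
2. Put $D'=(|U|+1)D$ and draw $Q$ by Lemma 4 for $D'$. Run Lemma 6 on $c_u$ with bound $D'$ and $E=\operatorname{span}\{(\lambda,q)c_x:x\in U,\ q\in Q\}$. If a conjecture is accepted, restrict it to length $\ell-|u|$ and go to step 4.
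3. Otherwise, say that $u$ *fails*. Call Visit($ua$) for the letters $a$ in increasing order, and form $c_u=\sum_aa\,c_{ua}$.
4. Reduce the grammar for $c_u$ by Lemma 5, with size bound $D$, and add $u$ to $U$.

*Simulating the teacher in step 2.* A membership query for $c_u$ needs at most one for $f$. Given a conjecture $g$, we submit the sum of

- the series $f_0,\dots,f_{\ell-1}$;
- the series $xa\,c_{xa}$, where $xb$ is a prefix of $u$ and $a<b$, all of which have been learned;
- the restriction of $ug$ to length $\ell$.

This sum agrees with $f$ on every string that precedes the set $u\Sigma^{\ell-|u|}$. If the least counterexample lies in that set, it yields a counterexample for $g$. Otherwise $g$ agrees with $c_u$ at length $\ell-|u|$, and we accept it. At most $\ell+1$ letters of a counterexample need to be read.

Hypotheses must have weights in $K$. Fix a $K$-linear map $\tau:K'\to K$ that is the identity on $K$. Composition with $\tau$ turns a split space over $K'$ into a split space over $K$, and multiplies its dimension by at most $[K':K]$. We apply $\tau$ to every hypothesis before submitting it, and to every accepted conjecture. A string on which $\tau\circ g$ differs from $c_u$ is also one on which $g$ does, so the simulation remains valid.

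*Counting the visits.* Take $Z$ for the grammar of size at most $n'$ of $f_\ell$, and consider the run as long as no random step has gone wrong. At the start of Visit($u$), let $M=\operatorname{span}\{\partial_x\alpha:x\in U\}$. By (3), $M$ and $\partial_u\alpha$ lie in an invariant space $Y$ of dimension at most $D'$. Lemma 4 gives $[\overline M]\subseteq E$.

Suppose $\partial_u\alpha\in C(M)$, and let $X$ be an extension of $\overline M$ containing it. By Lemma 2(b), $X\cap Y=\overline M+(X\cap Y)^\circ$. By (2), the space $G=[X\cap Y]$ then satisfies the condition of Lemma 6, so $u$ does not fail.

At any moment, consider the failed strings that have no failed proper extension. None is a prefix of another, so each of them entered $U$ before the next was visited. By the preceding paragraph and Lemma 2(c), their vectors $\partial_u\alpha$ form a sequence in which every term is new. By (3) and Lemma 3, there are at most $n'D$ of them. Every failed string is a prefix of one of these, so there are at most $1+|\Sigma|\ell n'D$ visits. Step 4 keeps all stored grammars within one fixed polynomial size.

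*Removing the assumption on $n$.* When $n$ is a valid bound and no random step goes wrong, the procedure takes polynomial time. The probability of a first wrong step is at most $R(n)/|K'|$ for a fixed polynomial $R$. We choose $K'$ of polynomial size, large enough for the result of [10] and for this probability to be at most $1/2$. Such a field can be constructed by exhaustive search.

Run the procedure for $n=1,2,3,\dots$, abandoning any attempt that exceeds its time bound or cannot be completed. Check each final grammar with an equivalence query, and stop when one is accepted. The output is always correct. Once $n$ reaches the true size, each attempt succeeds with probability at least $1/2$, so the expected total time is polynomial. ∎

Least counterexamples are used only to simulate the teacher in step 2. We leave open whether arbitrary counterexamples suffice.

## References

[1] V. Amar, G. Putzolu. On a Family of Linear Grammars. *Information and Control* 7, pp 283–291. 1964.

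[2] V. Amar, G. Putzolu. Generalizations of Regular Events. *Information and Control* 8, pp 56–63. 1965.

[3] D. Angluin. Learning Regular Sets from Queries and Counterexamples. *Information and Computation* 75, pp 87–106. 1987.

[4] E. Bakinova, A. Basharin, I. Batmanov, K. Lyubort, A. Okhotin, E. Sazhneva. Formal Languages over GF(2). *Proceedings of LATA*. 2018.

[5] J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications.* Cambridge University Press. 2011.

[6] M. Fliess. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées* 53, pp 197–222. 1974.

[7] M. Fortin, C. Reutenauer. Commutative/Noncommutative Rank of Linear Matrices and Subspaces of Matrices of Low Rank. *Séminaire Lotharingien de Combinatoire* 52. 2004.

[8] C. de la Higuera, J. Oncina. Inferring Deterministic Linear Languages. *Proceedings of COLT*, LNAI 2375. 2002.

[9] O. Ibarra, T. Jiang. Learning Regular Languages from Counterexamples. *Journal of Computer and System Sciences* 43, pp 299–316. 1991.

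[10] G. Ivanyos, Y. Qiao, K. V. Subrahmanyam. Constructive Non-commutative Rank Computation Is in Deterministic Polynomial Time. *Computational Complexity* 27. 2018. Theorem numbering as in arXiv:1512.03531.

[11] V. Makarov. Bounded Languages Described by GF(2)-grammars. arXiv:1912.13401.

[12] V. Makarov, M. Movsin. Finer Characterization of Bounded Languages Described by GF(2)-grammars. arXiv:2312.06609. 2023.

[13] B. Nagy. A Myhill-Nerode Type Characterization of 2detLIN Languages. arXiv:2507.15316. 2025.

[14] J. M. Sempere, P. García. A Characterization of Even Linear Languages and Its Application to the Learning Problem. *Proceedings of ICGI*, LNAI 862. 1994.

[15] H. Shirakawa, T. Yokomori. Polynomial-time MAT Learning of C-Deterministic Context-free Grammars. *Transactions of the Information Processing Society of Japan* 34. 1993.

[16] Y. Takada. Grammatical Inference for Even Linear Languages Based on Control Sets. *Information Processing Letters* 28, pp 193–199. 1988.

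[17] K.-T. Wong. The Eigenvalue Problem $\lambda Tx+Sx$. *Journal of Differential Equations* 16, pp 270–280. 1974.
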